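# Bounded correlation clustering with few inspections

Claude

*Autonomous unpublished manuscript*

**Abstract** In the interactive framework of Geerts and Ndindi, a system proposes edges whose deletion permits a clustering within given error bounds, and a user rejects the edges that are immutable. We ask how many edges the user must inspect in total when the immutable edges are not known in advance. We consider unweighted instances that have a solution, and write OPT for the size of a smallest one. For zero error bounds, insisting on a smallest solution can cost $\Omega(\mathrm{OPT}^2)$ inspections, even on complete graphs. We show that $(14+2\delta)\,\mathrm{OPT}$ inspections suffice to find some solution if every vertex has at most $\delta$ non-neighbors. This is optimal up to a constant factor. On complete graphs with zero bounds, $O(\mathrm{OPT}/\varepsilon^2)$ inspections ensure that the approved edges contain a $(1+\varepsilon)$-optimal solution. The recent $(2+\varepsilon)$-approximation for constrained correlation clustering therefore extends to hidden constraints. For arbitrary error bounds on complete graphs, an expected number of inspections linear in OPT plus the bounds suffices if the bounds may be exceeded by a logarithmic factor, or by a constant factor given unlimited computation. Without such slack, this is impossible.

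**Keywords** Clustering · User interaction · Hidden constraints · Competitive analysis

## 1 Introduction

Correlation clustering [3] partitions the vertices of a graph whose edges are labeled "+" or "−". A partition can make two kinds of errors. A *false positive* is a negative edge inside a cluster, and a *false negative* is a positive edge between clusters.

Geerts and Ndindi [14] let a user limit these errors by bounds $\mu_{\rm fp}$ and $\mu_{\rm fn}$. If no clustering respects the bounds, the system proposes a set $\Delta E$ of edges to delete, which we call a *repair*. The user inspects these edges and may declare some of them *immutable*, whereupon the system proposes another repair.

The reason for keeping $\Delta E$ small is that a person has to read it. That person, however, reads every proposal, not only the last one. It is observed in [14] that the process terminates, at the latest when all edges have been marked. In this paper we address the question that this raises:

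> *How many edges does the user have to inspect over the whole interaction?*

Let OPT be the size of a smallest repair that avoids the immutable edges. Even a system that knew these edges would have to submit OPT edges for approval. On complete graphs with zero bounds, it turns out that not knowing them costs only a constant factor, however many there are.

All our results concern unweighted graphs for which a repair exists. Let $n$ be the number of vertices and $\delta$ the largest number of non-neighbors of a vertex, so that $\delta=0$ for complete graphs. Our contributions are as follows.

- For zero bounds, a simple deterministic strategy finds an approved repair with at most $(14+2\delta)\,\mathrm{OPT}$ inspections (Theorem 1). No deterministic strategy has a ratio below $3+\delta$, and no randomized one below $(4+\delta)/2$. The optimal ratio is thus $\Theta(1+\delta)$.
- For zero bounds on complete graphs, one can choose $O(\mathrm{OPT}/\varepsilon^2)$ inspections in polynomial time so that the approved edges contain a repair of size at most $(1+\varepsilon)\,\mathrm{OPT}$ (Theorem 2). Hence the ratio $2+\varepsilon$ of Cao and Xu [7], whose algorithm is given all constraints, can be attained with $O(\mathrm{OPT}/\varepsilon^2)$ questions about them. A minimum repair can require $\Omega(\mathrm{OPT}^2)$ inspections.
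- For arbitrary bounds, let $k=\mathrm{OPT}+\mu_{\rm fp}+\mu_{\rm fn}$, the quantity that also governs the guarantee in [14]. Meeting the bounds exactly can require $\Omega(k^2)$ inspections. An expected $O((1+\delta)k/\varepsilon)$ inspections suffice, in expected polynomial time, if $\mu_{\rm fp}$ is relaxed by a factor $1+\varepsilon$ and $\mu_{\rm fn}$ by a factor $O(\varepsilon^{-1}\log n)$. On complete graphs with unlimited computation, an expected $O(k)$ inspections suffice for the factors 5 and 6 (Theorem 3).

*Organization of the paper.* Section 2 gives an example. Section 3 defines the problem and proves the lower bounds. Sections 4, 5 and 6 establish the three theorems. We discuss related work in Sect. 7 and conclude in Sect. 8.

## 2 Motivating example

The obvious strategy is to propose, in every round, a smallest repair that avoids the edges rejected so far. This can waste almost all of the user's effort.

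*Example 1* Take two hubs $h,h'$ and $m\ge2$ leaves. Edges between leaves are negative, and all other pairs are positive edges. Both bounds are zero. The immutable edges are all negative edges except one, say $ab$.

The clustering into singletons has $2m+1$ errors. Forming the cluster $\{h,h',a,b\}$ reduces this number by four. Any other clustering without immutable errors reduces it by at most three. So $\mathrm{OPT}=2m-3$, and the only minimum repair contains $ab$.

Not knowing $ab$, the obvious strategy proposes one pair of leaves after another. The user may have to inspect all $\binom m2$ negative edges. Yet deleting positive edges alone gives a repair of size $2m-2$. □

We will therefore choose edges for what their inspection reveals about every repair, rather than for their membership in a currently optimal one.

## 3 The repair inspection problem

### 3.1 Problem statement

Let $G=(V,E)$ be a simple graph with $E=E^+\cup E^-$. Every vertex is joined by an edge, of either sign, to all but at most $\delta$ other vertices. For a clustering $\mathcal C$, let $\mathcal C(v)$ be the cluster of $v$ and $\mathrm{err}(\mathcal C)$ the set of its errors.

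Let $I\subseteq E$ be the set of immutable edges. A *repair for* $(\mu_{\rm fp},\mu_{\rm fn})$ is a set $\Delta E\subseteq E\setminus I$ such that $G-\Delta E$ has a clustering with at most $\mu_{\rm fp}$ false positives and at most $\mu_{\rm fn}$ false negatives. Relabeling need not be considered separately [14, Proposition 1].

*Inspecting* an edge reveals whether it belongs to $I$. An inspected edge is *rejected* if it does and *approved* otherwise. An edge not yet inspected is *fresh*.

**Problem 1** (REPAIR INSPECTION) Given $G$, $\mu_{\rm fp}$ and $\mu_{\rm fn}$, but not $I$, find a repair consisting of approved edges, using as few inspections as possible.

Strategies may be adaptive, and randomized strategies must always return an approved repair. We assume throughout that a repair exists.

Fix a clustering $\mathcal C^*$ that witnesses a repair of minimum size OPT. It has at most $k=\mathrm{OPT}+\mu_{\rm fp}+\mu_{\rm fn}$ errors in $G$. At most $\mu_{\rm fp}$ of its false positives and at most $\mu_{\rm fn}$ of its false negatives are immutable.

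A clustering is *admissible* if none of its errors is immutable. For zero bounds, $\mathcal C^*$ is an admissible clustering with the fewest errors, namely OPT.

### 3.2 Lower bounds

**Proposition 1**

(a) *For zero bounds and every $\delta\ge0$, every deterministic strategy needs $(3+\delta)\,\mathrm{OPT}$ inspections on some instance with $\mathrm{OPT}>0$. For randomized strategies the bound is $\frac{4+\delta}2\mathrm{OPT}$ in expectation.*

(b) *For zero bounds on complete graphs, always returning a minimum repair requires $\Omega(\mathrm{OPT}^2)$ expected inspections in the worst case. For $\varepsilon\le\frac12$, always returning a repair of size at most $(1+\varepsilon)\,\mathrm{OPT}$ requires $\mathrm{OPT}/(16\varepsilon)$ on some instance with $\mathrm{OPT}>0$.*

(c) *For arbitrary bounds on complete graphs, every strategy needs $k^2/4$ expected inspections on instances with arbitrarily large $k$.*

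*Proof* In each case there are $N$ candidate edges, exactly one of which is mutable, and the strategy has to inspect that one. Until it does, the answers do not distinguish the remaining candidates. A deterministic strategy thus needs $N$ inspections in the worst case. If the mutable candidate is uniformly random, every strategy needs at least $(N+1)/2$ in expectation.

(a) Let $G$ be a cycle on $3+\delta$ vertices with one negative edge. All edges are candidates, and $\mathrm{OPT}=1$.

(b) In Example 1 we have $N=\binom m2$ and $\mathrm{OPT}=2m-3$, which proves the first claim. For $m=\lfloor1/(2\varepsilon)\rfloor+1$ we have $\varepsilon\,\mathrm{OPT}<1$, so only the minimum repair is small enough. Moreover, $N/2\ge m\,\mathrm{OPT}/8\ge\mathrm{OPT}/(16\varepsilon)$.

(c) Take a star with $m\ge2$ immutable positive edges. The edges between leaves are negative and are the candidates. Let $\mu_{\rm fp}=0$ and $\mu_{\rm fn}=m-2$. Two leaves must stay with the center, so the only repair consists of the mutable edge. Here $k=m-1$ and $N=\binom m2$. □

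## 4 The InspectCycles strategy

### 4.1 Algorithm InspectCycles

An *erroneous cycle* consists of a negative edge $st$ and a path of positive edges from $s$ to $t$ [10]. Every clustering has an error on every erroneous cycle. For zero bounds we use the following strategy.

**InspectCycles**$(G)$

1. While there is an erroneous cycle without approved edges:
   - let $st$ be its negative edge;
   - among the $s$–$t$ paths of non-approved positive edges, choose a path $P$ with the fewest fresh edges;
   - inspect all fresh edges of $P+st$.
2. Let $\mathcal K$ be the partition of $V$ into the components of the non-approved positive edges. Return $\mathcal K$ and $\Delta E=\mathrm{err}(\mathcal K)$.

**Theorem 1** *For zero bounds,* **InspectCycles** *runs in polynomial time and returns an approved repair after at most $(14+2\delta)\,\mathrm{OPT}$ inspections.*

### 4.2 Correctness and inspection guarantee

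It is easy to see that there are at most OPT rounds. The difficulty is that approvals thin out the graph, so that cycles may become long even when $G$ is complete. We show that they are short on average.

Let $N[w]$ consist of $w$ and the vertices joined to $w$ by a currently fresh positive edge. An erroneous cycle with positive path $P$ is *taut* if it has no approved edge and, for every $w\in V$, the subpath of $P$ between any two of its vertices in $N[w]$ has at most two fresh edges.

The second condition holds whenever $P$ has the fewest fresh edges among the $s$–$t$ paths of a graph that contains all fresh positive edges. Otherwise, a detour through $w$ would improve $P$. In particular, **InspectCycles** uses only taut cycles.

**Lemma 1** *Suppose that all edges are initially fresh, and that in round $i=1,\dots,T$ we inspect the fresh edges of a taut cycle $Z_i$. Let $\mathcal C$ be any clustering, and let $p_i$ be the number of its false negatives on $Z_i$. Then the number of inspections is at most*
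$$|\mathrm{err}(\mathcal C)|+T+(6+\delta)\sum_{i=1}^T(1+p_i).$$

*Proof* Fix a cluster $C$ of size $c$, containing $\nu_C$ negative edges. Let $P_i$ be the positive path of $Z_i$. At the start of round $i$, let $F_i$ be the set of fresh edges of $P_i$ inside $C$, and let $N_i[\cdot]$ denote the neighborhoods. Put $q_C=\sum_i|F_i|$, and let $t_C$ be the number of rounds with $F_i\ne\emptyset$. We claim that
$$q_C\le\nu_C+(6+\delta)\,t_C.\tag{1}$$
To prove this, we estimate in two ways the sum
$$S=\sum_i\sum_{uv\in F_i}\big(|N_i[u]\cap C|+|N_i[v]\cap C|\big).$$

For the upper bound, fix $i$ and $w\in C$. The contribution of $w$ in round $i$ is the number of pairs $(e,u)$ such that $e\in F_i$ and $u$ is an endpoint of $e$ in $N_i[w]$. If there are any, let $x$ and $y$ be the first and last vertices of $P_i$ in $N_i[w]$. At most two fresh edges lie between them, giving at most four pairs. The edge before $x$ and the edge after $y$ give at most one pair each. Hence $S\le6c\,t_C$.

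For the lower bound, fix $v\in C$. Suppose that $v$ has $\nu_v$ negative edges inside $C$, and that $q_v$ of its positive edges inside $C$ are eventually inspected. Initially, $a_v=|N[v]\cap C|$ satisfies $a_v\ge c-\delta-\nu_v$ and $a_v>q_v$. Each of these $q_v$ inspections removes one vertex from $N[v]\cap C$. The terms of $S$ that belong to $v$ therefore sum to at least
$$\sum_{j=0}^{q_v-1}(a_v-j)\ \ge\ \frac{q_va_v}2\ \ge\ \frac{q_v(c-\delta)-c\,\nu_v}2.$$
Summing over $v$ gives $S\ge(c-\delta)q_C-c\,\nu_C$.

A path has fewer than $c$ edges inside $C$, so $q_C\le c\,t_C$. Combining the three estimates yields $c\,q_C\le6c\,t_C+\delta c\,t_C+c\,\nu_C$, which is (1).

The path $P_i$ meets at most $1+p_i$ clusters, so $\sum_Ct_C\le\sum_i(1+p_i)$. The sum $\sum_C\nu_C$ counts the false positives of $\mathcal C$. Every inspected edge not counted in some $q_C$ is either a false negative of $\mathcal C$ or one of at most $T$ negative edges. The lemma follows. □

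*Proof of Theorem 1* Every chosen cycle contains an error of $\mathcal C^*$. Such an error is mutable and not yet approved. It is approved in that round, and so lies on no later cycle. Thus $T\le\mathrm{OPT}$ and $\sum_ip_i\le\mathrm{OPT}$ for $\mathcal C=\mathcal C^*$. Lemma 1 gives the bound $(2+2(6+\delta))\,\mathrm{OPT}$.

The false negatives of $\mathcal K$ are approved by construction. Its false positives are approved because the loop has ended. Each round takes polynomial time. □

## 5 Nearly minimum repairs

In this section $G$ is complete and both bounds are zero.

**Theorem 2** *For complete graphs, zero bounds and $0<\varepsilon\le1$, there is a deterministic polynomial-time strategy that inspects $O(\mathrm{OPT}/\varepsilon^2)$ edges, after which the approved edges contain a repair of size at most $(1+\varepsilon)\,\mathrm{OPT}$.*

The proof follows the pattern of preclustering [6, 7, 9]. The additional obstacle is that we cannot afford to learn which vertices the immutable edges tie together.

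### 5.1 Algorithm Explore

Run **InspectCycles** to obtain an admissible clustering $\mathcal K$ whose errors are all approved. Let $d(v)$ be the number of errors of $\mathcal K$ at $v$, and put $d(X)=\sum_{v\in X}d(v)$. Then
$$D:=d(V)\le28\,\mathrm{OPT}.$$
For disjoint $X,Y\subseteq V$, let $e(X,Y)$ count the positive edges between them, and put $\partial(X)=e(X,V\setminus X)$. A cluster $K\in\mathcal K$ is *tight* if $d(K)<|K|^2/40$, and *loose* otherwise.

A *block* is a component of $(V,I\cap E^+)$. The clusters of an admissible clustering are unions of blocks. The strategy sees only *pieces*, the components formed by the rejected positive edges.

To *open* a vertex $v\in K$ is to inspect all edges from $v$ to $K$, which costs fewer than $|K|$ inspections. Afterwards no positive edge at $v$ is fresh. A piece with all vertices open is therefore a block, and a block with all vertices open is a piece. We call these *open blocks*. Note that every piece of a non-open block has an unopened vertex.

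A *suitor* of a tight cluster $K$ is an open block $U$, disjoint from $K$, with $e(U,K)\ge|U||K|/4$. For distinct open blocks $U,U'$, define
$$s(U,U')=\sum_W\frac{e(U,W)\,e(U',W)}{\partial(W)},$$
where $W$ ranges over the other open blocks with $\partial(W)>0$.

**Explore**$(G,\mathcal K,\varepsilon)$

1. Open all vertices of the loose clusters.
2. Apply the following rules to the tight clusters $K$ until none has any effect.
   - (a) If a piece $X\subseteq K$ has $j<|X|$ open vertices and $d(X)\ge(j+1)|K|/4$, open another vertex of $X$.
   - (b) Inspect all edges between a suitor of $K$ and $K$, and all edges between two suitors of $K$.
   - (c) Suppose that a rejected negative edge joins a suitor $U$ of $K$ to a piece in $K$ that has an unopened vertex. If fewer than $|U|/\varepsilon$ vertices of $K$ have been opened *on behalf of* $U$, open that vertex on behalf of $U$.
3. For all open blocks $U,U'$ in different clusters of $\mathcal K$, inspect all edges between them if $e(U,U')\ge|U||U'|/2$ or $s(U,U')\ge\varepsilon^2|U||U'|/4$.

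Every effective rule opens a vertex or inspects an edge, so the running time is polynomial.

### 5.2 Correctness and approximation guarantee

**Lemma 2** **Explore** *inspects $O(D/\varepsilon^2)$ edges.*

*Proof* Step 1 costs at most $|K|^2\le40\,d(K)$ for each loose $K$.

Let $K$ be tight. At all times, each piece $X\subseteq K$ contains at most $4d(X)/|K|$ vertices opened by rule (a). Indeed, the rule preserves this inequality, and both sides add up when pieces merge. So rule (a) costs at most $4d(K)$.

The suitors of $K$ are disjoint, and their positive edges to $K$ are errors of $\mathcal K$. Their total size is thus at most $4d(K)/|K|<|K|/10$. Consequently, rule (b) costs at most $5d(K)$ and rule (c) at most $8d(K)/\varepsilon$.

In step 3, the pairs that meet the first condition cost at most $D$. For the second condition, fix an open block $W$ in a cluster $K$. If $U$ and $U'$ lie in different clusters of $\mathcal K$, one of them lies outside $K$. The contribution of $W$ to the sum of $s(U,U')$ over all such pairs is therefore at most $e(W,V\setminus K)\le d(W)$. So this sum is at most $D$, and these pairs cost at most $4D/\varepsilon^2$. □

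**Lemma 3** *For every tight $K$ there is a cluster $C_K\in\mathcal C^*$ with*
$$|C_K\,\triangle\,K|\le4d(K)/|K|<|K|/10.\tag{2}$$
*These clusters are distinct. Every open block contained in $C_K\setminus K$ is a suitor of $K$.*

*Proof* Remove the vertices of $K$ from their clusters in $\mathcal C^*$, and make $K$ a cluster. The result is admissible, because $K$ is a union of blocks and contains no immutable negative edge. By optimality, $\mathcal C^*$ has no more errors touching $K$ than $\mathcal K$ has, hence at most $d(K)$.

Since $G$ is complete, a pair on which the two clusterings differ is an error of one of them. Therefore $\sum_{v\in K}|\mathcal C^*(v)\,\triangle\,K|\le4d(K)$, and averaging gives (2). The clusters $C_K$ are distinct because most of $C_K$ lies in $K$.

Splitting off a block $U\subseteq C_K\setminus K$ preserves admissibility. By optimality and (2),
$$e(U,C_K\setminus U)\ge|U|\,|C_K\setminus U|/2\ge0.45\,|U||K|.$$
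At most $0.1\,|U||K|$ of these edges lead to $C_K\setminus K$. So $e(U,K)\ge|U||K|/4$. □

*Proof of Theorem 2* Consider the state after **Explore**. In three stages, we turn $\mathcal C^*$ into an admissible clustering whose errors have all been inspected, and hence approved.

*Stage 1: removing exhausted suitors.* For tight $K$, call an open block $U\subseteq C_K\setminus K$ *exhausted* if at least $|U|/\varepsilon$ vertices of $K$ were opened on its behalf. The blocks of those vertices have immutable negative edges to $U$, so they lie in $K\setminus C_K$. No vertex is opened twice. By (2), the exhausted blocks in $C_K\setminus K$ thus have total size at most $4\varepsilon\,d(K)/|K|$.

Make each exhausted block a cluster of its own. Since $|C_K|\le1.1|K|$, this adds at most $5\varepsilon D$ errors overall.

*Stage 2: returning the non-open blocks.* For tight $K$, let $M_K$ be the union of the non-open blocks in $K\setminus C_K$. Simultaneously for all tight $K$, move $M_K$ into the cluster containing $K\cap C_K$. Call the resulting cluster $C'_K$.

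Every non-open block of $C_K\setminus K$ belongs to $M_{K'}$ for some other tight $K'$, and has been moved away. So $C'_K$ consists of $K\cap C_K$, the set $M_K$, and non-exhausted suitors of $K$ that were already in $C_K$. In particular, $C'_K\,\triangle\,K\subseteq C_K\,\triangle\,K$.

The clustering remains admissible. There is no immutable negative edge inside $K$. Such an edge between $M_K$ and one of these suitors would have been rejected under rule (b), and rule (c) would then still apply.

We next show that the number of errors does not increase. Each piece $X\subseteq M_K$ has an unopened vertex, and rule (a) does not apply to it, so $d(X)<|X||K|/4$. Thus
$$d(M_K)\le|M_K||K|/4.$$
Only edges at moved vertices change status. After the move, a vertex $v\in M_K$ has at most $d(v)+0.1|K|$ errors. Before the move, at least $0.9|K|-d(v)$ of its edges to $K\cap C_K$ were false negatives. These edges are distinct for distinct $v$, since their other endpoints do not move. The net change is therefore at most
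$$\sum_K\big(2d(M_K)-0.8\,|M_K||K|\big)\le0.$$

Now every false negative has been inspected. Indeed, a fresh positive edge has two unopened endpoints in one tight $K$, and both lie in $C'_K$. Every negative edge inside $C'_K$ has also been inspected, either as an error of $\mathcal K$ or by rule (b).

*Stage 3: peeling the other clusters.* The clusters other than the $C'_K$ consist of open blocks. While such a cluster $C$ contains a block $W\ne C$ with
$$2e(W,C\setminus W)-|W|\,|C\setminus W|\le\varepsilon\,\partial(W),$$
split off $W$. This preserves admissibility and cuts no fresh positive edge. It changes the number of errors by the left-hand side, and happens at most once for each block.

The vertices involved lie in loose clusters, or in $K\setminus C_K$ for a tight $K$. A vertex $v\in K$ has at most $|K|+d(v)$ positive edges. By (2) and the definition of looseness, their positive degrees sum to at most $41D$. Peeling thus adds at most $41\varepsilon D$ errors.

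It remains to check the negative edges inside a cluster $C$ left by the peeling. Those inside a cluster of $\mathcal K$ have been inspected. So let $U,U'\subseteq C$ be blocks in different clusters of $\mathcal K$. We show that step 3 selected this pair.

Write $a(X,Y)=e(X,Y)/(|X||Y|)$ and $g(W)=\partial(W)/|W|$. We may assume that $a(U,U')<1/2$. Every block $W\subseteq C$ satisfies
$$\sum_{W'\subseteq C,\ W'\ne W}\big(2a(W,W')-1\big)|W'|>\varepsilon\,g(W),\tag{3}$$
where the sum is over blocks. The left-hand side is positive and at most $|C|$, which implies
$$|C\setminus W|/2<g(W)<|C|/\varepsilon.$$
In particular, $g(U)+g(U')>|C|/2$. Add (3) for $U$ and $U'$, drop the two negative terms involving $a(U,U')$, and use $x+y-1\le xy$ for $x,y\in[0,1]$. This gives
$$\sum_{W\subseteq C,\ W\ne U,U'}a(U,W)\,a(U',W)\,|W|>\frac{\varepsilon|C|}4.$$
Therefore
$$\frac{s(U,U')}{|U||U'|}\ge\sum_{W\subseteq C,\ W\ne U,U'}\frac{a(U,W)\,a(U',W)\,|W|}{g(W)}>\frac{\varepsilon^2}4,$$
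as required.

The final clustering has at most $\mathrm{OPT}+46\varepsilon D\le(1+1288\varepsilon)\,\mathrm{OPT}$ errors, all approved. Rescaling $\varepsilon$ and applying Theorem 1 and Lemma 2 completes the proof. □

### 5.3 Extracting a repair

In *constrained correlation clustering*, one is given a complete signed graph together with must-link and cannot-link pairs, and minimizes the number of errors subject to these constraints. For every fixed $\varepsilon>0$, Cao and Xu [7, Theorem 1.1] give a randomized polynomial-time algorithm that, on every feasible instance, returns a feasible clustering of expected cost at most $2+\varepsilon$ times the optimum.

**Corollary 1** *For complete graphs, zero bounds and fixed $0<\varepsilon\le1$, an approved repair of expected size at most $(2+\varepsilon)\,\mathrm{OPT}$ can be found in polynomial time with $O(\mathrm{OPT}/\varepsilon^2)$ inspections.*

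*Proof* Apply Theorem 2. Declare every non-approved positive edge a must-link and every non-approved negative edge a cannot-link. This instance has optimum at most $(1+\varepsilon)\,\mathrm{OPT}$, and the errors of any feasible clustering are approved. Apply the algorithm of [7] and rescale $\varepsilon$. □

Under the Unique Games Conjecture, any constant ratio below 2 is NP-hard to achieve, even when $I=E^-$ is known [1, 2, 7].

## 6 Arbitrary error bounds

With positive bounds, $\mathcal C^*$ may err on immutable edges. A cycle may then contain no fresh error of $\mathcal C^*$, and the proof of Theorem 1 breaks down. By Proposition 1(c), some slack in the bounds is unavoidable.

**Theorem 3** *Let $k=\mathrm{OPT}+\mu_{\rm fp}+\mu_{\rm fn}$.*

(a) *For $0<\varepsilon\le1$, a randomized strategy returns an approved repair for $\big((1+\varepsilon)\mu_{\rm fp},\ O(\varepsilon^{-1}\log n)\,\mu_{\rm fn}\big)$. In expectation, it uses $O((1+\delta)k/\varepsilon)$ inspections and time polynomial in $n$ and $1/\varepsilon$.*

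(b) *On complete graphs, a randomized strategy with unrestricted running time returns an approved repair for $(5\mu_{\rm fp},6\mu_{\rm fn})$, using $O(k)$ inspections in expectation.*

### 6.1 Algorithm SampleCycles

The idea is to draw a cycle that is unlikely to use any given rejected edge. Let $R=R^+\cup R^-$ be the set of rejected edges, split by sign. Let $\mathcal Z$ be the set of erroneous cycles without approved edges. Consider the following system in variables $x_e\ge0$, $e\in R$, where $x(F)=\sum_{e\in F}x_e$:
$$x(Z\cap R)\ge1\quad(Z\in\mathcal Z),\qquad x(R^+)\le(1+\varepsilon)\mu_{\rm fn},\qquad x(R^-)\le(1+\varepsilon)\mu_{\rm fp}.\tag{4}$$
If it is infeasible, Farkas' lemma gives, after normalization, a probability distribution on $\mathcal Z$ and numbers $\alpha,\beta\ge0$ with
$$\Pr[e\in Z]\le\alpha\ \ (e\in R^+),\qquad\Pr[e\in Z]\le\beta\ \ (e\in R^-),\qquad\alpha\mu_{\rm fn}+\beta\mu_{\rm fp}<\frac1{1+\varepsilon}.\tag{5}$$
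The cycle constraints can be separated by shortest path computations. In polynomial time, the ellipsoid method [15] therefore finds either a solution or an infeasible subsystem of polynomial size. The latter yields a distribution as in (5).

**SampleCycles**$(G,\mu_{\rm fp},\mu_{\rm fn},\varepsilon)$

1. While (4) is infeasible:
   - draw $Z$ from a distribution satisfying (5), and let $st$ be its negative edge;
   - in the graph formed by all fresh positive edges and the rejected positive edges of $Z$, choose an $s$–$t$ path $P$ with the fewest fresh edges;
   - inspect the fresh edges of $P+st$, if any.
2. Return a solution $x$ of (4).

### 6.2 Correctness and inspection guarantee

**Lemma 4** *In expectation,* **SampleCycles** *performs at most $2k/\varepsilon$ rounds and $O((1+\delta)k/\varepsilon)$ inspections.*

*Proof* The cycle $P+st$ of round $i$ is taut, and its rejected edges all belong to the sampled cycle. Suppose that, at the start of the round, it carries $r_i$ rejected errors and $f_i$ fresh errors of $\mathcal C^*$. Then $r_i+f_i\ge1$.

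Condition on any history that reaches round $i$. By (5), the expectation of $r_i$ is at most $\alpha\mu_{\rm fn}+\beta\mu_{\rm fp}<1/(1+\varepsilon)$. The expectation of $f_i$ is therefore at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$.

Every run has $\sum_if_i\le k$. The number $T$ of rounds thus satisfies $\frac\varepsilon2\sum_i\Pr[T\ge i]\le k$, that is, $\mathbb E[T]\le2k/\varepsilon$. Likewise,
$$\mathbb E\Big[\sum_i(r_i+f_i)\Big]\le\mathbb E[T]+k.$$
Now apply Lemma 1 to $\mathcal C^*$, using $p_i\le r_i+f_i$. □

*Proof of Theorem 3* When **SampleCycles** stops, extend $x$ by zero to the fresh edges. Let $\mathrm{dist}$ be the shortest path distance in the graph of non-approved positive edges with lengths $x$. By (4), every non-approved negative edge $uv$ satisfies
$$x_{uv}\ge1-\mathrm{dist}(u,v).\tag{6}$$
We will return the approved errors of a clustering, so it suffices to bound its non-approved errors.

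(a) We use region growing [13] in the following form. Given $r>0$ and an $n$-vertex graph with nonnegative edge lengths of total $L$, one can partition its vertices in polynomial time so that vertices in the same part are at distance at most $2r$ and $O(L\log(n+1)/r)$ edges are cut.

With $r=\varepsilon/4$, there are $O(\varepsilon^{-1}\log n)\,\mu_{\rm fn}$ non-approved false negatives. By (6), each non-approved false positive has $x_e\ge1-\varepsilon/2$. Their number is therefore at most
$$\frac{1+\varepsilon}{1-\varepsilon/2}\,\mu_{\rm fp}\le(1+3\varepsilon)\mu_{\rm fp}.$$
Rescaling $\varepsilon$ proves (a).

(b) Run **SampleCycles** with $\varepsilon=1/3$, and let $q$ be the number of its inspections. Call the components of the fresh positive edges *cores*, and order them by non-increasing size.

*Discard* a core $K$ if there is an earlier core $K'$ to which it has no fresh edge. All $|K||K'|$ edges between these two cores have then been inspected, and $K$ contains at most half as many edges. Different discarded cores give different pairs $\{K,K'\}$. We can thus inspect all edges inside the discarded cores at a cost of at most $q/2$, and we do so.

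Any two remaining cores are joined by a fresh edge, which must be negative. Distances within a core are zero, so (6) shows that the remaining cores are at distance at least 1 from each other.

Choose $\theta$ uniformly from $[0,1/3)$, and take the ball of radius $\theta$ around each remaining core. These balls are disjoint. A non-approved positive edge $e$ leaves some ball with probability at most $3x_e$. This is trivial if $x_e\ge1/3$. Otherwise, at most one remaining core is at distance less than $1/3$ from the endpoints of $e$, and their distances to it differ by at most $x_e$.

We can therefore fix $\theta$ so that at most $3x(R^+)\le4\mu_{\rm fn}$ non-approved positive edges leave the balls. By (6), a non-approved negative edge inside a ball has $x_e>1/3$. There are at most $4\mu_{\rm fp}$ such edges.

Let $Y$ be the set of vertices outside the balls. All positive edges inside $Y$ have been inspected. Among the partitions of $Y$ that cut at most $\mu_{\rm fn}$ rejected positive edges, find a partition $\mathcal D$ with the fewest false positives, and inspect these. There are at most $k$ of them, since the restriction of $\mathcal C^*$ to $Y$ is a candidate.

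Now consider the common refinement of $\mathcal D$ and $\mathcal C^*$ on $Y$. All of its errors have been inspected. At most $\mu_{\rm fp}$ of its false positives and at most $2\mu_{\rm fn}$ of its false negatives are rejected. Together with the balls, it forms a clustering with at most $5\mu_{\rm fp}$ non-approved false positives and at most $6\mu_{\rm fn}$ non-approved false negatives.

Exhaustive search finds a clustering with this property without further inspections. The total cost is at most $3q/2+k$, which is $O(k)$ in expectation by Lemma 4. □

### 6.3 Remarks

We have allowed an immutable edge to be an error that counts against the bounds, as in Example 1 of [14]. The integer program in Sect. 6.1 of [14] is stricter and forbids such errors altogether. Under that reading there is an admissible clustering with at most $k$ errors. Theorem 1 then gives a repair with $(14+2\delta)k$ inspections and no slack.

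The unrestricted running time in Theorem 3(b) reflects a computational barrier. Take a MULTICUT instance with non-adjacent terminal pairs. Make its edges positive and immutable, its terminal pairs negative and immutable, and all other pairs mutable edges. With $\mu_{\rm fp}=0$, finding a clustering with constant slack approximates MULTICUT within a constant factor. This is NP-hard under the Unique Games Conjecture [8].

## 7 Related work

The interactive process, the error bounds and the immutable edges are due to Geerts and Ndindi [14], who analyze the size of a single proposal. To our knowledge, the total number of inspections has not been studied before.

The closest query result is by Saha and Subramanian [18]. Given an oracle for an optimal clustering of a complete graph, they recover that clustering with at most twice as many queries as it has errors. Their oracle corresponds to the special case in which $I$ consists of all edges on which an optimal clustering is correct. Their constant is smaller than ours, but their proof relies on this structure. In our setting $I$ is arbitrary, and an approval does not imply that the edge should be an error. Other query models hide the edge labels themselves [4, 12].

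When $I$ is known, $G$ is complete and the bounds are zero, we obtain an instance of constrained correlation clustering. Its approximation ratio was improved from 3 [19] to below $16/7$ [2], and then to $2+\varepsilon$ [7]. These algorithms receive all constraints as input. Corollary 1 removes that requirement at no loss in the ratio.

Several of our ingredients have precedents. Querying a set that every solution must meet is the witness set method from computing under uncertainty [5, 17]. Greedy packing of short erroneous cycles has been used to compute lower bounds [16]. That a vertex has few neighbors on a shortest path underlies classical diameter bounds [11]. Lemma 1 turns this observation into an amortized bound for witness sets of unbounded size.

Section 5 builds on the preclustering of [6, 9]. That work isolates the nearly perfect clusters of an approximate solution and tests the remaining pairs for common neighbors. Without constraints, it leaves $O(\mathrm{OPT}/\varepsilon^2)$ candidate pairs [6]. Charging an outside vertex to cannot-link witnesses inside a cluster appears in [7], for known constraints. What we add is the budgeted exploration of unknown blocks, and the proof that the unexplored ones can be returned to their clusters.

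## 8 Conclusion

We studied the total effort that interactive bounded correlation clustering demands of its user on unweighted graphs. For zero bounds, the best ratio between inspections and the minimum repair size is $\Theta(1+\delta)$. On complete graphs, a $(1+\varepsilon)$-optimal repair still needs only linearly many inspections for fixed $\varepsilon$, whereas a minimum repair may need quadratically many. Positive bounds show a similar contrast between meeting them approximately and exactly.

Three gaps remain for complete graphs. The best deterministic ratio lies between 3 and 14. The price of a $(1+\varepsilon)$-optimal repair lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$ times OPT. Finally, we do not know whether $O(k)$ inspections suffice when both bounds are relaxed by a fixed factor arbitrarily close to 1.
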